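# Tradeoff between Rounds and Constellation Size in Iterative Convex Error Recovery for Square Massive MIMO Systems

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Iterative error recovery detects a multiple-input multiple-output (MIMO) signal by solving a sequence of regularized least-squares problems, each penalty being built from the earlier solutions. We determine what $T$ such rounds can achieve on the $n\times n$ i.i.d. Rayleigh channel as $n\to\infty$, with equiprobable symbols and peak signal-to-noise ratio (SNR) $\rho$. The detector may use any symbolwise convex penalties and unlimited computation between rounds. It accesses the channel and the received signal only through finite-precision readings of the solutions and of their matched-filter residuals. If every constellation point must be detected with probability at least $3/4$, we prove that the constellation has at most $C\rho^{1-3^{-T}}$ points, where $C$ is an absolute constant. For large $\rho$, a hierarchical constellation attains this bound within a factor $O((\ln\rho)^7)$. Both results follow from a decoupling theorem for adaptively chosen convex programs that share one complex channel matrix.

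**key words:** *massive MIMO, error recovery, convex optimization, round complexity, hierarchical modulation*

## 1. Introduction

Maximum likelihood (ML) detection by exhaustive search is impractical in massive MIMO systems, and linear detection performs poorly when there are as many streams as receive antennas. Error recovery lies between the two: it starts from a tentative estimate and reconstructs the error. Choi and Shim [1] used the sparsity of this error. Hayakawa and Hayashi [2] also used its discreteness, through sum-of-absolute-value (SOAV) optimization [3]. They proposed to repeat the optimization with updated weights, and their simulations show a gain from repetition. Their theorem, however, concerns a single optimization. This leaves open how much a given number of rounds can gain with the best penalties and update rule.

A single convex program is well understood for real Gaussian channels. Exact asymptotic error rates are known for box relaxation [4] and box-constrained SOAV optimization [5], and Celentano and Montanari [6] proved lower bounds for general convex penalties. Message passing is optimal among first-order methods with a bounded number of matrix-vector products [7]; see [8] for its use in MIMO detection. That result does not limit the progress of one convex program, which may need arbitrarily many such products. Sequences of reweighted problems have been analyzed with fresh data in each round [9], and two regularized regressions on a common matrix are treated in [10]. For binary symbols on square Gaussian channels, polynomial-time detection was recently shown to reach the ML threshold [11]. To our knowledge, no matching bounds are known for $T$ adaptive convex programs on the same channel.

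This paper gives such bounds for square Rayleigh channels, equiprobable symbols and a peak power constraint. For the detectors defined in Sect. 3, the largest reliably detectable constellation has size $\rho^{1-3^{-T}}$ up to logarithmic factors. The exponents for one, two and three rounds are thus $2/3$, $8/9$ and $26/27$. The converse holds for every complex constellation and needs no complexity assumption. The matching example uses hierarchical quadrature amplitude modulation (QAM). Layer-by-layer MIMO detection of such constellations was proposed by Ugur and Yilmaz [12]; what is new here is the choice of scales and its optimality.

Our main tool is a density calculation of Kac–Rice type. That method was applied to a single empirical risk minimization in [13], and our change of variables is the one used for objective perturbation in differential privacy [14].

The notation is as follows. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and put $\langle a,b\rangle=\mathrm{Re}\,a^{\mathrm H}b$. Subdifferentials and Jacobians refer to this real structure. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf 1$ is the all-one vector. The density of an array of independent $\mathcal{CN}(0,a^2)$ variables is $\varphi_a$. The letters $C,c$ denote positive absolute constants that may change between lines. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

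## 2. System Model

The received vector of a system with $n$ transmit and $n$ receive antennas is

$$y=Hs+v. \tag{1}$$

The entries of $H$ are $\mathcal{CN}(0,1/n)$ and those of $v$ are $\mathcal{CN}(0,\sigma^2)$. The entries of $s$ are uniform on a constellation $\mathbb S\subset\{z\in\mathbb C:|z|\le1\}$ of size $M\ge2$. All entries are independent. The peak SNR per receive antenna is $\rho=\sigma^{-2}\ge1$. We fix $\mathbb S$, $\rho$ and the number of rounds, and let $n\to\infty$.

For an estimate $\hat s$ and a point $a\in\mathbb S$, let

$$P_{\rm e}(a)=\frac1n\sum_{j=1}^n\Pr(\hat s_j\ne a\mid s_j=a).$$

A detector is *reliable* if $\limsup_n\max_aP_{\rm e}(a)\le1/4$. A symbol error rate (SER) of at most $1/(4M)$ suffices. We impose the condition on every point so that a group of points cannot be merged and sacrificed as pilots.

We use two standard facts [15], [16]. First, w.h.p.,

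$$\|H\|\le3,\qquad \lambda_{\min}(H^{\mathrm H}H)\ge n^{-3}. \tag{2}$$

Second, the empirical distribution of the singular values of $H$ converges in probability to the law with density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$.

## 3. Conventional Error Recovery and Its Generalization

An iteration of [2] computes log-likelihood ratios from a soft estimate, converts them into weights, and solves a least-squares problem with a weighted SOAV penalty. We keep this structure but leave the penalties and the update rule free.

**Definition 1** ($T$-round convex detector): Fix any constant $p\ge1$. In round $t=1,\dots,T$, the detector chooses closed proper convex functions $f_{t,j}:\mathbb C\to(-\infty,\infty]$ that are infinite for $|z|>n^p$. With $f_t(x)=\sum_jf_{t,j}(x_j)$, let

$$x_t=\arg\min_x\ \tfrac12\|y-Hx\|^2+f_t(x),\qquad g_t=H^{\mathrm H}(y-Hx_t). \tag{3}$$

The detector reads $x_t$ and $g_t$, with independent $\mathcal{CN}(0,n^{-2p})$ noise added to each entry. The penalties and the final estimate are arbitrary measurable, possibly randomized, functions of the preceding readings. The detector has no other access to $(H,y)$.

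The range bound and the reading noise model $O(\log n)$ bits of precision. Access to $H$ must be restricted, since otherwise the detector could recover $y$ and perform ML detection between rounds.

A quadratic penalty gives linear minimum mean-square-error detection. The indicator of a single vector $x$ gives the matched-filter residual at $x$, which also counts as a round. Penalties may couple the real and imaginary parts of a symbol, as is natural for phase shift keying.

Suppose that the squared channel entries in the likelihood ratios (21)–(23) of [2] are replaced by their means. At the above precision, $T$ iterations of that method then take at most $2T+1$ rounds, including its linear initialization. The version that uses the individual squared entries is not covered by Definition 1.

## 4. Proposed Constellation and Error Recovery Method

### 4.1 Hierarchical Constellation

Let $\rho$ be large, put $\Gamma=\ln\rho$, and suppose that $3^T\le\Gamma$. Define $\Delta_0=1$ and

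$$\Delta_t=\Gamma^2\sigma^{1-3^{-t}},\qquad L_t=\Big\lfloor\frac{\Delta_{t-1}}{2\Delta_t}\Big\rfloor\qquad(1\le t\le T). \tag{4}$$

We have $\Delta_0/\Delta_1=\rho^{1/3}/\Gamma^2$ and $\Delta_{t-1}/\Delta_t=\rho^{3^{-t}}\ge e$ for $t\ge2$, so $L_t\ge1$. The constellation is $\mathbb S=\mathbb A+\mathrm i\mathbb A$, where

$$\mathbb A=\Big\{\sum_{t=1}^Tk_t\Delta_t:\ k_t\in\{0,\dots,L_t-1\}\Big\}. \tag{5}$$

A *level-$t$ cell* is the convex hull of the points of $\mathbb A$ with given $k_1,\dots,k_t$. Its length $\ell_t$ satisfies $\ell_T=0$ and $\ell_{t-1}=(L_t-1)\Delta_t+\ell_t$. Downward induction gives $\ell_t\le\Delta_t/2$. Hence $\mathbb A\subset[0,1/2]$, and distinct level-$t$ cells are at least $\Delta_t/2$ apart.

### 4.2 Iterative Error Recovery

Each round confines the estimate to the cells selected in the previous round. A constraint $x\in[a,b]$ is the limit of the SOAV term $q(|x-a|+|x-b|)$ as $q\to\infty$, up to an additive constant. We add a small quadratic term to limit the effect of wrong decisions, and set

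$$J(x)=\tfrac12\|y-Hx\|^2+\tfrac\lambda2\|x\|^2,\qquad\lambda=\sigma^5.$$

**Algorithm 1:** *(Error recovery by cell refinement)*

1. Set $\mathcal B_0=[0,\ell_0]^{2n}$.
2. For $t=1,\dots,T$:
   - Minimize $J$ over $\mathcal B_{t-1}$ and read the solution.
   - For each real coordinate, select the nearest level-$t$ cell.
   - Let $\mathcal B_t$ be the product of the selected cells.
3. Output the single point of $\mathcal B_T$.

## 5. Performance Analysis

### 5.1 Main Results

**Definition 2:** $M_T(\rho)$ is the supremum of $|\mathbb S|$ over constellations that admit a reliable $T$-round convex detector in the model of Sect. 2. It is $1$ if there is none.

**Theorem 1:** For all $T\ge1$ and $\rho\ge1$,

$$M_T(\rho)\le C\rho^{1-3^{-T}}.$$

*Proof.* See Appendix B. □

**Theorem 2:** There is an absolute constant $\rho_0$ such that, for all $T\ge1$ and $\rho\ge\rho_0$,

$$M_T(\rho)\ge\frac{\rho^{1-3^{-T}}}{(\ln\rho)^7}.$$

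The bound is attained by the construction of Sect. 4 with $\min\{T,\lfloor\log_3\ln\rho\rfloor\}$ rounds, for which $\limsup_n\mathrm{SER}\le\exp(-(\ln\rho)^{4/3})$.

*Proof.* See Appendix C. □

For comparison, no detector of any kind is reliable with more than $C\rho$ points. Revealing all other symbols leaves a scalar Gaussian channel, which forces a minimum distance of at least $c\sigma$. The two theorems show that every additional round removes exactly two thirds of the remaining loss in the exponent. They also give the following.

**Corollary 1:** As $\rho\to\infty$, the least $T$ with $M_T(\rho)\ge\rho/(\ln\rho)^8$ is $(1+o(1))\log_3\ln\rho$.

*Proof.* By Theorem 2, $T=\lceil\log_3\Gamma\rceil$ suffices. Theorem 1 requires $\Gamma3^{-T}\le\ln(C\Gamma^8)$. □

For $T=1$, the exponent $2/3$ agrees with the formula of [4] for box relaxation with uniformly spaced real symbols. Theorem 1 shows that no other constellation, penalty or postprocessing in our model improves this exponent.

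Informally, the base $3$ arises as follows. A round that reduces the uncertainty from $\tau_{t-1}$ to $\tau_t$ can pin only the symbols near the edge of a cell, a fraction of about $\tau_t/\tau_{t-1}$. Pinned symbols act like surplus receive antennas. Thus $\tau_t^2\approx\sigma^2\tau_{t-1}/\tau_t$, or $\tau_t/\sigma\approx(\tau_{t-1}/\sigma)^{1/3}$.

### 5.2 Decoupling of Adaptive Rounds

The difficulty in proving this is that later penalties depend on $H$ through an arbitrary update rule. We first perturb the programs slightly so that their solutions have a density.

Let $\epsilon=\exp(-n^{1/4})$, $\delta=\exp(-n^{1/2})$ and $F_t=f_t+\frac\epsilon2\|\cdot\|^2$. Let $\omega_t,\omega_t'$ be independent $\mathcal{CN}(0,I)$ vectors. In the *perturbed run*, (3) is replaced by

$$r_t=y-Hx_t+\epsilon\omega_t,\qquad g_t=H^{\mathrm H}r_t+\delta\omega_t',\qquad g_t\in\partial F_t(x_t). \tag{6}$$

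These are the optimality conditions of a strongly convex problem, so the solution is unique.

**Lemma 1:** W.h.p., the solutions $(x_t,g_t)$ of (3) and (6) for the same penalty differ by at most $\epsilon n^{O(1)}$. The two runs can be coupled so that all readings agree w.h.p.

*Proof.* Let $x$ solve (3) and $x'$ solve (6). Then $H^{\mathrm H}(y-Hx')+e\in\partial f_t(x')$, where $e=\epsilon H^{\mathrm H}\omega_t+\delta\omega_t'-\epsilon x'$. Monotonicity of $\partial f_t$ gives $\|H(x-x')\|^2\le\|e\|\,\|x-x'\|$, and (2) proves the first claim. After noise of variance $n^{-2p}$ is added, the readings have total variation distance $o(1)$. Couple them round by round. □

From now on the reading noise is counted as part of the detector's randomness. The *record* of a run consists of $s$, this randomness, and all pairs $(x_t,g_t)$. Let $E,R,G$ be the $n\times T$ matrices with columns $s-x_t$, $r_t$, $g_t$, and put

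$$\Sigma=\sigma^2\mathbf 1\mathbf 1^{\mathrm T}+\epsilon^2I,\qquad K=\tfrac1nE^{\mathrm H}E+\Sigma,\qquad Q=\tfrac1nR^{\mathrm H}R.$$

A *parameter* $\theta=(A,B)$ is a pair of complex upper triangular $T\times T$ matrices with positive diagonals. It is *consistent* with the perturbed run if

$$\|A^{\mathrm H}QA-I\|\le1/n,\qquad\|B^{\mathrm H}KB-I\|\le1/n. \tag{7}$$

For fixed $\theta$, the *decoupled run* uses the same detector but no channel matrix. Let $\xi_t$ be independent $\mathcal{CN}(0,I)$ vectors and let $\beta_t=\sum_{u\le t}B_{ut}$. Round $t$ returns the solution of

$$\sum_{u\le t}(A_{ut}g_u+B_{ut}x_u)=o_t:=\beta_ts+\xi_t,\qquad g_t\in\partial F_t(x_t). \tag{8}$$

This is a proximal step, so the solution exists and is unique. In matrix form, $GA-EB=\Xi:=[\xi_1\cdots\xi_T]$. We denote the law of this run by $\Pr_\theta$.

**Theorem 3:** For each $\theta$, let $\mathcal E_\theta$ be a measurable set of records. Suppose that $\sup_\theta\Pr_\theta(\mathcal E_\theta)\le e^{-\alpha n}$ for some $\alpha>0$ and all large $n$. Then, w.h.p., the perturbed run has a consistent parameter $\theta$ for which its record is not in $\mathcal E_\theta$. This remains true if the penalties also depend on $s$.

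*Proof.* See Appendix A. □

An event is called *overwhelming* if its complement satisfies such an exponential bound, uniformly in $\theta$.

## 6. Conclusion

For square Rayleigh channels with equiprobable, peak-limited symbols, $T$ rounds of convex error recovery support $\rho^{1-3^{-T}}$ constellation points up to logarithmic factors, and no more. The converse concerns the detectors of Definition 1, not all polynomial-time algorithms. Our constants are not optimized, so the results describe high-SNR scaling and do not predict error rates for small constellations. The corresponding laws for overloaded systems and for an average power constraint remain to be determined.

## References

[1] J. Choi and B. Shim, "New approach for massive MIMO detection using sparse error recovery," Proc. IEEE GLOBECOM, pp.3754–3759, 2014.

[2] R. Hayakawa and K. Hayashi, "Error recovery for massive MIMO signal detection via reconstruction of discrete-valued sparse vector," IEICE Trans. Fundamentals, vol.E100-A, 2017. DOI: 10.1587/transfun.E100.A.2671.

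[3] M. Nagahara, "Discrete signal reconstruction by sum of absolute values," IEEE Signal Process. Lett., vol.22, no.10, pp.1575–1579, 2015.

[4] C. Thrampoulidis, W. Xu, and B. Hassibi, "Symbol error rate performance of box-relaxation decoders in massive MIMO," IEEE Trans. Signal Process., vol.66, no.13, 2018.

[5] R. Hayakawa and K. Hayashi, "Asymptotic performance of discrete-valued vector reconstruction via box-constrained optimization with sum of $\ell_1$ regularizers," IEEE Trans. Signal Process., vol.68, 2020.

[6] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," Ann. Statist., vol.50, no.1, 2022.

[7] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," Proc. COLT, 2020.

[8] C. Jeon, R. Ghods, A. Maleki, and C. Studer, "Optimal data detection in large MIMO," arXiv:1811.01917, 2018.

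[9] C. Kaushik, J. Romberg, and V. Muthukumar, "Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks," Proc. NeurIPS, 2024.

[10] M. Celentano and A. Montanari, "CAD: Debiasing the Lasso with inaccurate covariate model," arXiv preprint, 2021.

[11] D. Papailiopoulos, "Polynomial-time MIMO detection at the maximum-likelihood threshold," arXiv:2609.19405, 2026.

[12] Y. Ugur and A.O. Yilmaz, "Reducing MIMO detection complexity via hierarchical modulation," arXiv:1602.07250, 2016.

[13] K. Asgari, A. Montanari, and B. Saeed, "Local minima of the empirical risk in high dimension: General theorems and convex examples," arXiv preprint, 2025.

[14] K. Chaudhuri, C. Monteleoni, and A.D. Sarwate, "Differentially private empirical risk minimization," J. Mach. Learn. Res., vol.12, 2011.

[15] A. Edelman, "Eigenvalues and condition numbers of random matrices," SIAM J. Matrix Anal. Appl., vol.9, no.4, 1988.

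[16] Z. Bai and J.W. Silverstein, Spectral Analysis of Large Dimensional Random Matrices, 2nd ed., Springer, 2010.

## Appendix A: Proof of Theorem 3

We first bound all Jacobians that any choice of penalties can produce. Let $N=2n$, and let $W$ be the real $N\times N$ representation of $H^{\mathrm H}H$.

**Lemma 2:** W.h.p.,

$$\det(I-D+WD)\le e^{o(n)}\Big(\frac{e^{\kappa-1}}{\kappa}\Big)^{N}\det(I-D+\kappa D) \tag{A.1}$$

holds uniformly over all $\kappa>0$ and all symmetric $D$ with $0\preceq D\preceq I$ that are block diagonal with one $2\times2$ block per symbol.

*Proof.* Consider a subspace $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_n$, where each $\mathcal U_j$ is $\{0\}$, a real line, or $\mathbb C$. Let $k$ be its real dimension, let $k_2$ count the factors equal to $\mathbb C$, and let $m(\mathcal U)$ be the determinant of the quadratic form $\|Hx\|^2$ on $\mathcal U$.

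Apply Gram–Schmidt orthogonalization to the columns of $H$, taking the factors $\mathbb C$ first. This expresses $m(\mathcal U)$ as a product of independent variables $(\chi^2_{N-2i}/N)^2$ for $0\le i<k_2$ and $\chi^2_{N-i}/N$ for $2k_2\le i<k$. Since $\mathbb E(\chi_l^2)^q\le(l+2q)^q$ for integers $q\ge1$,

$$\big(\mathbb E\,m(\mathcal U)^q\big)^{1/q}\le\prod_{i=0}^{k-1}\frac{N-i+5q}{N}\le e^{5q(1+\ln N)}\frac{N!}{(N-k)!\,N^k}.$$

Take $q=\lceil n^{2/3}\rceil$. By Markov's inequality, $m(\mathcal U)$ exceeds $e^q$ times the right side with probability at most $e^{-q^2}$. A union bound therefore covers the $e^{O(n\ln n)}$ subspaces whose lines have angles in $n^{-3}\mathbb Z\cap[0,\pi)$.

Every other subspace is the image of one of these under a diagonal unitary $U$ with $\|U-I\|\le n^{-3}$. By (2), $\|HUx\|\le(1+3n^{-3/2})\|Hx\|$, so $m$ grows by at most a factor $1+o(1)$. Using $(N\kappa)^{N-k}/(N-k)!\le e^{N\kappa}$ and Stirling's formula, we obtain

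$$m(\mathcal U)\le e^{o(n)}\kappa^k(e^{\kappa-1}/\kappa)^N$$

for all $\mathcal U$ and $\kappa$.

Finally, diagonalize $D$ block by block, with eigenvalues $d_i$. In this basis,

$$\det(I-D+WD)=\sum_{S}\det(W_{SS})\prod_{i\in S}d_i\prod_{i\notin S}(1-d_i).$$

Each principal minor is some $m(\mathcal U)$ with $k=|S|$, which proves (A.1). □

We now condition on $s$ and on the detector's randomness. All estimates below are uniform in them.

*Step 1: Nondegeneracy.* Let $\mathcal G$ be the event that (2) and (A.1) hold, that $v$ and all $\omega_t,\omega'_t$ have norm at most $n$, and that $\det(R^{\mathrm H}R)\ge\epsilon^{6T}$. We show that $\mathcal G$ holds w.h.p.

Only the last condition needs proof. Change $\epsilon\omega_t$ by a vector $h$, keeping the past and $\omega_t'$ fixed, and let $\dot r,\dot x$ be the resulting finite changes in $r_t,x_t$. Then $h=\dot r+H\dot x$, and strong convexity gives $\langle\dot r,H\dot x\rangle\ge\epsilon\|\dot x\|^2$. If $\|H\|\le3$, it follows that

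$$\langle\dot r,h\rangle\ge\|\dot r\|^2+\epsilon\|\dot x\|^2\ge\tfrac{\epsilon}{10}\|h\|^2.$$

Choose a unit vector $e$ orthogonal to the complex span of $r_1,\dots,r_{t-1}$. As a function of $\langle e,\omega_t\rangle$, the number $\langle e,r_t\rangle$ increases at rate at least $\epsilon^2/10$. Its modulus is therefore below $\epsilon^3$ with probability $O(\epsilon)$. Gram–Schmidt orthogonalization gives the determinant bound.

On $\mathcal G$, the matrices $E,R,G$ have norms $n^{O(1)}$. Let $(A,B)$ be the parameter with $A^{\mathrm H}QA=B^{\mathrm H}KB=I$, given by Cholesky factorization. Then $A$, $B$ and their inverses have norms at most $\epsilon^{-O(1)}$. We will use repeatedly that $\delta\epsilon^{-O(1)}=o(1)$ and $\delta^{-O(1)}=e^{o(n)}$.

*Step 2: Change of variables.* Put $z_t=x_t+g_t$, so that $x_t=\mathrm{prox}_{F_t}(z_t)$. The derivative $D_t$ of this proximal map exists almost everywhere and has the form required by Lemma 2.

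Given $H$, $v$ and the past, (6) defines a Lipschitz bijection

$$(z_t,r_t)\mapsto(\delta\omega'_t,\epsilon\omega_t)=(g_t-H^{\mathrm H}r_t,\ r_t-y+Hx_t)$$

with Jacobian $\det(I-D_t+WD_t)$. By the area formula, applied round by round, the density of $(z_t,r_t)_{t\le T}$ given $(H,v)$ is

$$\varphi_\epsilon(R-HE-v\mathbf 1^{\mathrm T})\,\varphi_\delta(G-H^{\mathrm H}R)\prod_t\det(I-D_t+WD_t). \tag{A.2}$$

Here $E$, $G$ and the $D_t$ are functions of $z_1,\dots,z_T$ alone. No regularity of the update rule has been used.

*Step 3: Averaging over the channel.* Fix $(z_t,r_t)_{t\le T}$ satisfying the bounds of Step 1, and put

$$\kappa_t=B_{tt}/A_{tt},\qquad V=RA/\sqrt n,\qquad \Xi=GA-EB.$$

The columns of $V$ are orthonormal. The second factor of (A.2) depends on $H$ only through $V^{\mathrm H}H$. Given $V^{\mathrm H}H$, the mean of the first factor is

$$\pi^{-nT}(\det K)^{-(n-T)}(\det\Sigma)^{-T}\exp\big(-\operatorname{tr}Y\Sigma^{-1}Y^{\mathrm H}\big), \tag{A.3}$$

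where $Y=V^{\mathrm H}R-V^{\mathrm H}HE$. Indeed, complete $V$ to a unitary matrix. In the other $n-T$ directions, the rows of $HE+v\mathbf 1^{\mathrm T}+\epsilon[\omega_1\cdots\omega_T]$ are independent with covariance $K$, and their density is evaluated at zero. The $T$ remaining rows have conditional covariance $\Sigma$.

On $\mathcal G$ we have $\|G-H^{\mathrm H}R\|_F\le Tn\delta$. Hence $Y$ equals $\sqrt nA^{-1}-(GA)^{\mathrm H}E/\sqrt n$ up to an error $\delta\epsilon^{-O(1)}$. Expanding $\|Y\Sigma^{-1/2}-\sqrt nB^{\mathrm H}\Sigma^{1/2}\|_F^2\ge0$ gives

$$\begin{aligned}\operatorname{tr}Y\Sigma^{-1}Y^{\mathrm H}&\ge2\sqrt n\,\mathrm{Re}\operatorname{tr}YB-n\operatorname{tr}B^{\mathrm H}\Sigma B\\&=2n\sum_t\kappa_t-2\,\mathrm{Re}\operatorname{tr}(GA)^{\mathrm H}EB-nT+\|EB\|_F^2+o(1).\end{aligned} \tag{A.4}$$

This bound no longer involves $H$. The mean of the second factor of (A.2) is the density at $G$ of $n$ independent Gaussian rows with covariance $Q+\delta^2I$. It is at most

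$$\pi^{-nT}(\det A)^{2n}\exp\big(-\|GA\|_F^2+o(1)\big). \tag{A.5}$$

By (A.3)–(A.5), the mean of the first two factors, restricted to $\mathcal G$, is at most

$$e^{o(n)}\pi^{-2nT}(\det A\det B)^{2n}\exp\Big(-\|\Xi\|_F^2-2n\sum_t\kappa_t+nT\Big).$$

Bound the $t$th determinant in (A.2) by (A.1) with $\kappa=\kappa_t$. The terms $2n\kappa_t$ in the exponent cancel. Since $\|RA\|_F^2=nT$, the density of $(z_t,r_t)_{t\le T}$ restricted to $\mathcal G$ is at most

$$e^{o(n)}\Big[\varphi_1(\Xi)\prod_t\det\big(A_{tt}(I-D_t)+B_{tt}D_t\big)\Big]\Big[(\det A)^{2n}\varphi_1(RA)\Big]. \tag{A.6}$$

*Step 4: Fixing the parameter.* Round the real and imaginary parts of the entries of $(A,B)$ to multiples of $\delta$, and call the result $\hat\theta$. By Step 1, on $\mathcal G$ this parameter is consistent and belongs to a fixed set of size $e^{o(n)}$. Rounding changes (A.6) by a factor $1+o(1)$.

For a fixed parameter $\theta$, the second bracket in (A.6) integrates to one over $R$. The first bracket is exactly the density of $(z_t)_{t\le T}$ in the decoupled run, by the area formula applied to (8). Therefore

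$$\Pr(\mathcal G,\ \hat\theta=\theta,\ \text{record}\in\mathcal E_\theta)\le e^{o(n)}\Pr\nolimits_\theta(\mathcal E_\theta).$$

Averaging over $s$ and the detector's randomness, and summing over $\theta$, proves the theorem. □

## Appendix B: Proof of Theorem 1

Let $d$ be the minimum distance of $\mathbb S$. We first study the decoupled run for a fixed $\theta$, conditionally on the detector's randomness. Its readings up to round $t$ are functions of $o_1,\dots,o_t$.

Define

$$\tau_t^{-2}=\sum_{u\le t}|\beta_u|^2,\qquad \bar\tau_t=\min\{1,\tau_t\},$$

with $\tau_0=\infty$. Let $b_t=\tau_t^2(\beta_1^*,\dots,\beta_t^*,0,\dots,0)^{\mathrm T}$, where $*$ denotes conjugation, and put

$$\zeta_t=\Xi b_t,\qquad w_t=s+\zeta_t,\qquad\psi_t=GAb_t.$$

Then $\zeta_t\sim\mathcal{CN}(0,\tau_t^2I)$. Moreover, $w_t=\tau_t^2\sum_{u\le t}\beta_u^*o_u$ is a sufficient statistic for $s$ given $o_1,\dots,o_t$. The next lemma limits how much of the noise $\zeta_t$ one convex penalty can cancel.

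**Lemma 3:** Fix $\eta>0$. If $\tau_t\le\bar\tau_{t-1}/2$, then the event

$$\frac1n\|\zeta_t-\psi_t\|^2\ge\tau_t^2-C\Lambda\frac{\tau_t^3}{\bar\tau_{t-1}}-\eta,\qquad\Lambda=\frac{\tau_t^{-2}+d^{-2}}{M}, \tag{B.1}$$

is overwhelming.

*Proof.* Write $\tau=\tau_t$, and let $\mathcal F$ be the $\sigma$-field generated by $o_1,\dots,o_{t-1}$.

By (8) and monotonicity, the map $o_{t,j}\mapsto A_{tt}g_{t,j}$ is firmly nonexpansive given $\mathcal F$. That is, the inner product of its input and output increments is at least the squared output increment. Passing to $w_{t,j}\mapsto\psi_{t,j}$ multiplies input and output by the same nonzero number $\tau^2\beta_t^*$ and adds $\mathcal F$-measurable shifts. Thus $\psi_{t,j}=\Psi_j(w_{t,j})$ for an $\mathcal F$-measurable firmly nonexpansive map $\Psi_j=(\Psi_j^1,\Psi_j^2)$ of $\mathbb R^2$. In particular, $I-\Psi_j$ is 1-Lipschitz and $0\le\partial_k\Psi_j^k\le1$.

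Decompose $\zeta_t=\mu+\zeta'$, where $\mu=(\tau^2/\tau_{t-1}^2)\zeta_{t-1}$, with $\mu=0$ for $t=1$. The entries of $\mu$ have variance $\tau^4/\tau_{t-1}^2$. Those of $\zeta'$ have variance $\tau'^2=\tau^2-\tau^4/\tau_{t-1}^2$ and are independent of $(s,\mathcal F)$. Gaussian integration by parts and $2\langle\mu_j,\Psi_j\rangle\le2|\mu_j|^2+|\Psi_j|^2/2$ give

$$\begin{aligned}e_j&:=\mathbb E\big[|\zeta_{t,j}-\psi_{t,j}|^2\mid s,\mathcal F\big]\\&\ge\tau'^2-|\mu_j|^2-\mathbb E\big[\tau^2\operatorname{div}\Psi_j-\tfrac12|\Psi_j|^2\mid s,\mathcal F\big]\\&\ge\tau'^2-|\mu_j|^2-\tau^2\,\mathbb E\big[h_j(w_{t,j})\mid s,\mathcal F\big],\end{aligned} \tag{B.2}$$

where

$$h_j=\sum_{k=1}^2\partial_k\Psi_j^k\cdot1\{|\Psi_j^k|\le2\tau\}\in[0,2].$$

The $k$th summand has integral at most $4\tau$ along every line in direction $k$, because $\Psi_j^k$ is nondecreasing there. Hence, for every center $w'$ and every $a>0$,

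$$\int h_j(w)\varphi_a(w-w')\,dw\le C\tau/a. \tag{B.3}$$

Next, we bound the density of $w_{t,j}$. A disc of radius $k\tau$ contains at most $(1+2k\tau/d)^2$ constellation points, so

$$\sum_{a\in\mathbb S}e^{-|w-a|^2/(2\tau^2)}\le C(1+\tau^2/d^2).$$

Also $e^{-|w-a|^2/(2\tau^2)}\le Ce^{-|w|^2/4}$, since $|a|\le1$ and $\tau\le1$. The density of $w_{t,j}$ is therefore at most $C\Lambda\varphi_2$. Integrating shows that $C\Lambda\ge1$.

For $t\ge2$, the difference $w_{t-1,j}-w_{t,j}$ is independent of $w_{t,j}$ and has variance $\nu^2=\tau_{t-1}^2-\tau^2$. The joint density of $(w_{t,j},w_{t-1,j})$ is thus at most $C\Lambda\varphi_2(w)\varphi_\nu(w'-w)$. Under the Gaussian density $\varphi_2(w)\varphi_\nu(w'-w)$, the conditional variance of $w$ given $w'$ is $4\nu^2/(4+\nu^2)\ge\bar\tau_{t-1}^2/2$. Let $q_0$ be its $w'$-marginal, and let $p_0$ be the true density of $w_{t-1,j}$. Sufficiency and (B.3) give

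$$\mathbb E[h_j(w_{t,j})\mid\mathcal F]\le\min\Big\{2,\ C\Lambda\frac{\tau}{\bar\tau_{t-1}}\frac{q_0(w_{t-1,j})}{p_0(w_{t-1,j})}\Big\}. \tag{B.4}$$

For $t=1$, the same bound holds with the density ratio replaced by one.

The right sides of (B.4) are i.i.d., lie in $[0,2]$, and have mean at most $C\Lambda\tau/\bar\tau_{t-1}$. Given $\mathcal F$, the symbols $s_j$ are independent, and hence so are the variables $\mathbb E[h_j(w_{t,j})\mid s,\mathcal F]$. Apply Hoeffding's inequality first given $\mathcal F$ and then to (B.4). The event $\|\mu\|^2/n\le2\tau^4/\tau_{t-1}^2$ is also overwhelming, and $\tau^4/\tau_{t-1}^2\le C\Lambda\tau^3/\bar\tau_{t-1}$. By (B.2), the event

$$\frac1n\sum_je_j\ge\tau^2-C\Lambda\frac{\tau^3}{\bar\tau_{t-1}}-\frac\eta2$$

is overwhelming.

Finally, given $(s,\mathcal F)$, the norm $\|\zeta_t-\psi_t\|$ is a 1-Lipschitz function of $\zeta'$. By the Gaussian Poincaré inequality, its conditional mean is at least $(\sum_je_j)^{1/2}-1$. Gaussian concentration then makes

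$$\frac1n\|\zeta_t-\psi_t\|^2\ge\min\Big\{1,\frac1n\sum_je_j\Big\}-\frac\eta2$$

overwhelming. Since $\tau\le1$, this proves (B.1). □

We now use reliability. Choose $a,a'\in\mathbb S$ at distance $d$, and let

$$Z=\frac Mn\,\#\{j:\ s_j\in\{a,a'\},\ \hat s_j\ne s_j\}.$$

Suppose that $\tau_T\ge4d$ in the decoupled run. Given $o_1,\dots,o_T$, the events counted by $Z$ are independent. The $j$th has probability at least the smaller of the posterior probabilities of $a$ and $a'$ given $w_{T,j}$. These minima are i.i.d. with mean

$$\frac1M\int\min\{\varphi_{\tau_T}(w-a),\varphi_{\tau_T}(w-a')\}\,dw\ge\frac1M\Big(1-\frac d{\sqrt\pi\,\tau_T}\Big)>\frac{0.85}M.$$

Two applications of Hoeffding's inequality show that $Z\ge3/4$ is overwhelming for these parameters.

In the perturbed run, reliability and Lemma 1 give $\mathbb EZ\le1/2+o(1)$. Hence $Z<3/4$ with probability at least $1/3-o(1)$. For a given $\theta$, all the quantities above are functions of the record. By Theorem 3, for large $n$ there is therefore an outcome with a consistent parameter such that:

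- $\tau_T<4d$;
- (B.1) holds with $\eta=\sigma^2/4$ for every $t$ with $\tau_t\le\bar\tau_{t-1}/2$.

Fix this outcome. We have $EBb_t=\psi_t-\zeta_t$, $\mathbf 1^{\mathrm T}Bb_t=1$ and $\|b_t\|^2=\tau_t^2$. Thus (7) implies

$$(1+1/n)\tau_t^2\ge\sigma^2+\frac1n\|\zeta_t-\psi_t\|^2. \tag{B.5}$$

In particular, $\bar\tau_t^2\ge\sigma^2/2$.

Put $\vartheta=M\tau_T^2$. Disc packing gives $Md^2\le16$, so $\vartheta\le256$. Since $\tau_t\ge\tau_T$ and $d>\tau_T/4$, we also have $\Lambda\le17/\vartheta$ in every round. If $\tau_t\le\bar\tau_{t-1}/2$, then (B.1) and (B.5) yield

$$\bar\tau_t^3\ge c\,\vartheta\sigma^2\,\bar\tau_{t-1}. \tag{B.6}$$

Otherwise $\bar\tau_t^3\ge\sigma^2\bar\tau_{t-1}/4$, and (B.6) again holds after decreasing $c$.

Iterating from $\bar\tau_0=1$ gives $\tau_T^2\ge(c\vartheta\sigma^2)^{1-3^{-T}}$. Consequently,

$$M=\frac{\vartheta}{\tau_T^2}\le c^{-1}\vartheta^{3^{-T}}\rho^{1-3^{-T}}\le C\rho^{1-3^{-T}}.\qquad\square$$

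## Appendix C: Proof of Theorem 2

Suppose first that $3^T\le\Gamma$. Since $L_t\ge\Delta_{t-1}/(4\Delta_t)$ and $16^T\le\Gamma^{2.53}$,

$$\rho\ge M=\prod_tL_t^2\ge16^{-T}\Delta_T^{-2}\ge\rho^{1-3^{-T}}\Gamma^{-6.53}.$$

If $3^T>\Gamma$, we use $T_0=\lfloor\log_3\Gamma\rfloor$ rounds. Then $\rho^{3^{-T_0}}\le e^3$, so $M\ge\rho/\Gamma^7$ for large $\rho$. It remains to bound the SER when $3^T\le\Gamma$.

*Step 1: Mass near the edge of a cell.* The distance from a uniform point of $\mathbb A$ to the left end of its level-$(t-1)$ cell is $X=\sum_{u\ge t}k_u\Delta_u$. By (4),

$$\frac X{\Delta_{t-1}}\le\sum_{u\ge t}\frac{k_u}{L_t\cdots L_u}.$$

The right side is uniform on the multiples of $1/(L_t\cdots L_T)$ in $[0,1)$. Therefore, for all $\tau>0$,

$$\Pr(X\le\tau)\ge\min\{1,\tau/\Delta_{t-1}\}. \tag{C.1}$$

*Step 2: A lower bound on the residual.* Let $P$ project onto the left singular vectors of $H$ with singular values at most $\sigma^2/4$. The limiting singular value density exceeds $0.55$ on $[0,1]$, so $\|Pv\|^2\ge\sigma^4n/8$ w.h.p. For $x\in[0,1/2]^{2n}$, we have $\|PH(s-x)\|\le(\sigma^2/4)\sqrt{n/2}$. Hence, w.h.p., all such $x$ satisfy

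$$\|y-Hx\|\ge c\sigma^2\sqrt n. \tag{C.2}$$

*Step 3: One round with the correct cells.* Let $\mathcal B^\star$ be the product of the level-$(t-1)$ cells containing $s$. Let $\Pi$ be the projection onto $\mathcal B^\star$, and let $x^\star$ minimize $J$ there. We apply Theorem 3 to this single program, whose penalty depends on $s$.

The parameters $A,B$ are now scalars. Put $\tau=1/B$, $\xi=Ag-B(s-x)$ and $x^\circ=\Pi(s+\tau\xi)$. In the decoupled run, projection never increases the error of a real coordinate. If that coordinate has $X\le\tau$ and its component of $\xi$ is at most $-2$, projection reduces the squared error by at least $3\tau^2$. By (C.1) and Hoeffding's inequality, the event

$$\frac1n\|x^\circ-s\|^2\le\tau^2-c\tau^2\min\{1,\tau/\Delta_{t-1}\}+\sigma^2 \tag{C.3}$$

is overwhelming. So is the event that at most a fraction $2e^{-\Gamma^2}$ of the real coordinates of $\xi$ exceed $\Gamma$ in modulus.

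W.h.p., both events hold in the perturbed run for some consistent parameter. Consistency and (C.2) give

$$\tau^2=\sigma^2+\frac1n\|x-s\|^2+o(1)\le1,\qquad A\le C\sigma^{-2}. \tag{C.4}$$

The vector $g-(\lambda+\epsilon)x$ lies in the normal cone of $\mathcal B^\star$ at $x$, so

$$x=\Pi\big(s+\tau\xi-\tau A(\lambda+\epsilon)x\big).$$

Each real coordinate of $x$ is therefore within $C\sigma^3$ of that of $x^\circ$. Combining (C.3) and (C.4) gives $\tau^2\min\{1,\tau/\Delta_{t-1}\}\le C\sigma^2$. Since $\Delta_{t-1}\ge\sigma$,

$$\tau\le C(\sigma^2\Delta_{t-1})^{1/3}\le C\Gamma^{-4/3}\Delta_t.$$

By Lemma 1, $\|x-x^\star\|=o(1)$. Thus, w.h.p., all but a fraction $2e^{-\Gamma^2}$ of the real coordinates of $x^\star-s$ have modulus at most $\Gamma\tau+C\sigma^3$. For large $\rho$, this is at most $\Delta_t/10$.

*Step 4: Effect of wrong cells.* Suppose that $\mathcal B_{t-1}$ differs from $\mathcal B^\star$ in at most a fraction $\eta$ of its real coordinates. Their positions may depend on $H$ and $v$ arbitrarily. The two boxes have Hausdorff distance at most $\sqrt{\eta n}$, and w.h.p. $J$ is $C\sqrt n$-Lipschitz on $[0,1/2]^{2n}$. The actual solution $x_t$ therefore satisfies

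$$J(\Pi x_t)\le J(x^\star)+Cn\sqrt\eta.$$

Strong convexity on $\mathcal B^\star$, together with $\|x_t-\Pi x_t\|^2\le\eta n$, gives

$$\|x_t-x^\star\|^2\le Cn\sqrt\eta/\lambda.$$

As $\Delta_t\ge\sigma$, at most a fraction $C\sigma^{-7}\sqrt\eta$ of the real coordinates of $x_t-x^\star$ exceed $\Delta_t/10$ in modulus.

The reading noise is uniformly $o(1)$ w.h.p., and an error below $\Delta_t/4$ leads to the correct level-$t$ cell. The fraction of wrong cells after round $t$ is thus w.h.p. at most $\eta_t$, where

$$\eta_0=0,\qquad\eta_t=2e^{-\Gamma^2}+\tfrac12\rho^4\sqrt{\eta_{t-1}}.$$

Induction gives $\eta_t\le\rho^8\exp(-\Gamma^2/2^t)$. Since $2^T\le\Gamma^{0.64}$, for large $\rho$ we obtain

$$\limsup_n\mathrm{SER}\le2\rho^8e^{-\Gamma^{1.36}}\le e^{-\Gamma^{4/3}}.$$

Finally, $\max_aP_{\rm e}(a)\le M\cdot\mathrm{SER}$ and $M\le\rho$, so Algorithm 1 is reliable. All conditions on $\rho$ were independent of $T$. □
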